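# Tight Dimension Dependence of the Muon Optimizer for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth nonconvex empirical risk minimization over $m\times n$ matrices with $m\ge n$, existing analyses of Muon require $O(n^2\varepsilon^{-4})$ stochastic gradients to bring the Frobenius norm of the gradient below $\varepsilon$. We prove that $O(n\varepsilon^{-4}+n^2\varepsilon^{-7/2})$ suffice. The second term involves the third moment of the noise, which is automatically finite for a finite sum with bounded variance. The result follows from a bound for arbitrary learning-rate and batch-size schedules, with or without Nesterov momentum, whose leading noise term is dimension-free. We also prove lower bounds. For fixed momentum, no schedule improves either term. For constant learning rate and batch size, no choice of momentum improves the leading term.

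## 1 Introduction

### 1.1 Background

Muon (Jordan et al., 2024) averages stochastic gradients in a momentum matrix and moves along the orthogonal polar factor of that matrix. Every singular direction receives a step of the same length, including directions that contain only noise. Convergence bounds for Muon therefore depend on the number $n$ of singular directions. We determine this dependence when smoothness, noise and stationarity are all measured in the Frobenius norm.

### 1.2 Motivation

Nagashima and Iiduka (2026, Theorem 3.1) bound $\min_t\mathbb E\|\nabla f(W_t)\|_{\rm F}$ for arbitrary learning rates and batch sizes. With batch size $b$ and noise variance $\sigma^2$, their noise term has order $\sigma\sqrt{n/b}$. Analyses in the style of Cutkosky and Mehta (2020), such as Li and Hong (2025) and Shen et al. (2025), also capture averaging by the momentum parameter $\beta$. This replaces $b$ by $B=b/(1-\beta)$, but the factor $\sqrt n$ remains.

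**Table 1.** Samples needed for $\min_t\mathbb E\|\nabla f(W_t)\|_{\rm F}\le\varepsilon$, for small $\varepsilon$. Here $L$ is the smoothness constant, $\Delta$ the initial gap, and $\sigma_3$ the $L^3$ norm of the noise. The factor $\kappa$ is at most $1+\log n$, and equals $1$ if $\beta<n^{-1/2}$. The lower bounds hold on problems with $\sigma_3\le\sigma$.

| Result | Noise term | Samples divided by $L\Delta$ |
|---|---|---|
| (1) Nagashima and Iiduka (2026) | $\sigma\sqrt{n/b}$ | $O\big((1-\beta)^{-1}n^2\sigma^2\varepsilon^{-4}\big)$ |
| (2) Shen et al. (2025), via the nuclear norm | $\sigma\sqrt{n/B}$ | $O(n^2\sigma^2\varepsilon^{-4})$ |
| **(R1)** Corollary 3.1 | $\sigma/\sqrt B+\sigma_3(n/B)^{2/3}$ | $O\big(\kappa(n\sigma^2\varepsilon^{-4}+n^2\sigma_3^{3/2}\varepsilon^{-7/2})\big)$ |
| **(R2)** Theorem 3.2(i), all schedules | | $\Omega\big((1-\beta)(n\sigma^2\varepsilon^{-4}+n^2\sigma^{3/2}\varepsilon^{-7/2})\big)$ |
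| **(R3)** Theorem 3.2(ii), constant schedules, all $\beta$ | | $\Omega(n\sigma^2\varepsilon^{-4})$ |

Later work treats heavy-tailed noise (Iiduka, 2026; Choudhury et al., 2026) and shuffled sampling (Huang et al., 2026). Matching upper and lower bounds are known under spectral-norm smoothness (Zhang and Lin, 2026; Hübler et al., 2026; Tao et al., 2026). Translating such bounds to Frobenius assumptions costs a factor $n$ in the smoothness constant and $\sqrt n$ in the noise. We know of no earlier bound that improves on $n^2\varepsilon^{-4}$ in the present setting for Muon with exact orthogonalization and independent sampling.

The factor $\sqrt n$ arises from charging the whole nuclear norm of the noise against the descent. This is accurate only if noise pushes most singular directions uphill systematically. For momentum-free signSGD, Bernstein et al. (2019) avoid the corresponding loss by assuming symmetric unimodal noise and arguing one coordinate at a time. Their result is the closest precedent for ours. For Muon, however, the gradient and noise need not share singular vectors, the noise need not be symmetric, and momentum makes the current gradient depend on the accumulated noise.

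### 1.3 Contribution

**A bound with a dimension-free leading noise term.** Theorem 3.1 covers the algorithm, assumptions and schedules of Result (1). It replaces the noise term of that result by a dimension-free variance term and a skewness term that decays faster in the batch size. The main tool is the sharp inequality
$$\tfrac12\big(\|Z+G\|_*+\|Z-G\|_*\big)-\|Z\|_*\ \ge\ \|G\|_{\rm F}-\sqrt2\,\|Z\|_{\rm F}.$$

**A factor $n$ in sample complexity.** Corollary 3.1 gives (R1). On every problem covered by the theorem, the leading term as $\varepsilon\to0$ is $nL\Delta\sigma^2\varepsilon^{-4}$. Up to $\log n$, this is attained even with batch size one.

**Matching lower bounds.** Theorem 3.2 gives (R2) and (R3). It also shows that, for fixed momentum, $n^2\varepsilon^{-4}$ cannot be improved by a bound that depends on the noise only through its variance. Some further quantity, such as $\sigma_3$, must therefore appear in (R1).

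## 2 Preliminaries

Let $[N]=\{1,\dots,N\}$ and $m\ge n$. On $\mathbb R^{m\times n}$ we use the trace inner product $\langle\cdot,\cdot\rangle$ and the Frobenius, spectral and nuclear norms $\|\cdot\|_{\rm F}$, $\|\cdot\|_2$, $\|\cdot\|_*$. The last two are dual, and $\|X\|_{\rm F}\le\|X\|_*\le\sqrt n\|X\|_{\rm F}$.

### 2.1 Problem and assumptions

We seek a stationary point of $f=\frac1N\sum_{i=1}^Nf_i$. We use the assumption of Nagashima and Iiduka (2026), with uniform sampling made explicit.

**Assumption 2.1.**

(i) Each $f_i$ is bounded below and $L_i$-smooth, meaning that $\nabla f_i$ is $L_i$-Lipschitz in the Frobenius norm.

(ii) For $\xi$ uniform on $[N]$ and every $W$, $\ \mathbb E\|\nabla f_\xi(W)-\nabla f(W)\|_{\rm F}^2\le\sigma^2$.

Put $L=\frac1N\sum_iL_i$ and let $\Delta\ge f(W_0)-\inf f$. For $q\in[2,3]$ define
$$\sigma_q=\sup_W\big(\mathbb E\|\nabla f_\xi(W)-\nabla f(W)\|_{\rm F}^q\big)^{1/q}.$$
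By (ii), every deviation has norm at most $\sqrt N\sigma$. Hence $\sigma_q\le N^{1/2-1/q}\sigma$, and finiteness of $\sigma_q$ is not an additional assumption. Our upper bounds hold with the same proofs for any i.i.d. unbiased sampling with $\mathbb EL_\xi\le L$, variance at most $\sigma^2$ and $\sigma_q<\infty$.

### 2.2 Muon optimizer

**Algorithm 1 (Muon).** Choose $W_0$, $\beta\in[0,1)$, and deterministic learning rates $\eta_t>0$ and batch sizes $b_t\ge1$. Set $\alpha=1-\beta$ and $M_{-1}=0$. For $t=0,\dots,T-1$:

1. Draw independent uniform indices $\xi_{t,1},\dots,\xi_{t,b_t}$ and put $f_{B_t}=b_t^{-1}\sum_jf_{\xi_{t,j}}$.
2. Set $M_t=\beta M_{t-1}+\alpha\nabla f_{B_t}(W_t)$.
3. Set $C_t=M_t$, or $C_t=\beta M_t+\alpha\nabla f_{B_t}(W_t)$ for Nesterov momentum.
4. Take $O_t\in\operatorname{argmin}\{\|O-C_t\|_{\rm F}:O^\top O=I_n\}$, with a fixed measurable rule for ties.
5. Set $W_{t+1}=W_t-\eta_tO_t$.

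Thus $\langle C_t,O_t\rangle=\|C_t\|_*$, $\|O_t\|_2=1$ and $\|O_t\|_{\rm F}=\sqrt n$. The number of samples is $S=\sum_{t<T}b_t$.

Write $C_t=\sum_{s\le t}w_{t,s}\nabla f_{B_s}(W_s)$. Without Nesterov momentum, $w_{t,s}=\alpha\beta^{t-s}$. With it, $w_{t,s}=\alpha\beta^{t-s+1}$ for $s<t$ and $w_{t,t}=\alpha(1+\beta)$. Normalize these weights by setting
$$a_{t,s}=\frac{w_{t,s}}{\sum_{u\le t}w_{t,u}},\qquad \bar C_t=\sum_{s\le t}a_{t,s}\nabla f_{B_s}(W_s).$$
Then $\langle\bar C_t,O_t\rangle=\|\bar C_t\|_*$. Summing geometric series gives, for both variants,
$$\sum_{s\le t}a_{t,s}=1,\qquad \sum_{s\le t-k}a_{t,s}\le\beta^k\quad(k\ge0),\qquad a_{t,s}\le\frac{2\alpha\beta^{t-s}}{1-\beta^{t+1}}.\tag{1}$$

## 3 Convergence Analysis

### 3.1 Main result

For an integer $H\ge0$, which is used only in the analysis, define
$$V_{q,t}=\Big(\sum_{s\le t}\frac{a_{t,s}^q}{b_s^{q-1}}\Big)^{1/q},\qquad R_t=\Big(\sum_{s<t-H}\frac{a_{t,s}^2}{b_s}\Big)^{1/2},\qquad \Lambda_t=2\sum_{i=1}^{\min\{H,t\}}\eta_{t-i}+\sum_{i=H+1}^t\beta^i\eta_{t-i}.$$

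**Theorem 3.1.** Under Assumption 2.1, Muon with or without Nesterov momentum satisfies, for all $T\ge1$, $H\ge0$ and $q\in[2,3]$,
$$\begin{aligned}\sum_{t<T}\eta_t\,\mathbb E\|\nabla f(W_t)\|_{\rm F}\le{}&\Delta+\frac{nL}2\sum_{t<T}\eta_t^2+2nL\sum_{t<T}\eta_t\Lambda_t\\&+\sum_{t<T}\eta_t\Big(\sqrt2\,\sigma V_{2,t}+n^{1-1/q}\sigma_qV_{q,t}+2\sqrt n\,\sigma R_t\Big).\end{aligned}$$
Dividing by $\sum_{t<T}\eta_t$ gives a bound on $\min_{t<T}\mathbb E\|\nabla f(W_t)\|_{\rm F}$.

The choice $H=0$, $q=2$ gives a bound of the usual type. The improvement comes from taking $q>2$ and making the geometric tail $R_t$ small. For $\beta=0$, we can take $H=0$, and both $R_t$ and $\Lambda_t$ vanish.

### 3.2 Concrete rates and their optimality

Set $H=\lfloor\log n/(2\log(1/\beta))\rfloor$, with $H=0$ if $\beta=0$, and put $\kappa=1+2\alpha H$. Then $\beta^{H+1}\le n^{-1/2}$ and $\kappa\le1+\log n$. Appendix A proves the following consequence.

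**Corollary 3.1.** Suppose Assumption 2.1 holds and $q\in[2,3]$.

(i) Let $b_t=b$, $B=b/\alpha$ and $T\ge1/\alpha$. If $\eta_t\le\eta$ and $\sum_{t<T}\eta_t\ge\theta\eta T$, then
$$\min_{t<T}\mathbb E\|\nabla f(W_t)\|_{\rm F}\le\frac1\theta\left[\frac\Delta{\eta T}+\frac{2\kappa nL\eta}\alpha+\frac{15\sigma}{\sqrt B}+7\sigma_q\Big(\frac nB\Big)^{1-1/q}\right].$$
One can take $\theta=1$ for a constant learning rate, $\theta=1/2$ for cosine annealing, and $\theta=1/(p+1)$ for $\eta_t=\eta(1-t/T)^p$.

(ii) Let $0<\varepsilon\le\min\{\sigma,\sqrt{L\Delta}\}$ and $B_\varepsilon=(60\sigma/\varepsilon)^2+n(28\sigma_q/\varepsilon)^{q/(q-1)}$. For any $\beta\le1-1/B_\varepsilon$, choose
$$b_t=\lceil\alpha B_\varepsilon\rceil,\qquad \eta_t=\frac{\alpha\varepsilon}{8\kappa nL},\qquad T=\Big\lceil\frac{32\kappa nL\Delta}{\alpha\varepsilon^2}\Big\rceil.$$
Then $\min_{t<T}\mathbb E\|\nabla f(W_t)\|_{\rm F}\le\varepsilon$, and
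$$S\le\frac{66\kappa nL\Delta B_\varepsilon}{\varepsilon^2}=O\left(\frac{\kappa nL\Delta}{\varepsilon^2}\left[\frac{\sigma^2}{\varepsilon^2}+n\Big(\frac{\sigma_q}\varepsilon\Big)^{q/(q-1)}\right]\right).$$

For $q=3$ and $\kappa=1$, the gain over Result (2) has order $\min\{n,\ \sigma^2/\sqrt{\varepsilon\sigma_3^3}\}$. The full factor $n$ is reached when $\varepsilon\le\sigma^4/(n^2\sigma_3^3)$.

For the lower bounds, call a problem *$q$-admissible* if it satisfies Assumption 2.1 with $L_i=L$, $\sigma_q\le\sigma$ and $f(0)-\inf f\le\Delta$. Say that Muon *fails* on it if, starting from $W_0=0$, we have $\min_{t<T}\mathbb E\|\nabla f(W_t)\|_{\rm F}\ge\varepsilon$.

**Theorem 3.2.** There is an absolute constant $c>0$ such that the following hold for both variants of Muon, all $n\ge4$ and all $L,\Delta,\sigma>0$.

(i) Let $m\ge n$ and $q\in[2,3]$. Let $\varepsilon$ be small enough in terms of $n,L,\Delta,\sigma$ and a positive lower bound on $\alpha$. For any schedules satisfying
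$$T\le\frac{cnL\Delta}{\varepsilon^2}\qquad\text{or}\qquad S\le\frac{c\alpha nL\Delta}{\varepsilon^2}\left[\frac{\sigma^2}{\varepsilon^2}+n\Big(\frac\sigma\varepsilon\Big)^{q/(q-1)}\right],$$
Muon fails on some $q$-admissible problem.

(ii) Let $\varepsilon$ be small enough in terms of $n,L,\Delta,\sigma$ only. For every $\beta\in[0,1)$ and all constant schedules with $S\le cnL\Delta\sigma^2\varepsilon^{-4}$, Muon fails on some $3$-admissible problem, for a suitable $m$.

The proof is in Appendix B. On $3$-admissible problems with $m$ unrestricted, Muon with optimally chosen $(\eta,\beta,b)$ therefore has sample complexity
$$\Theta\big(nL\Delta\sigma^2\varepsilon^{-4}\big)\qquad(\varepsilon\to0).$$
SGD needs $O(L\Delta\sigma^2\varepsilon^{-4})$ samples (Ghadimi and Lan, 2013), so the remaining factor $n$ is a cost of orthogonalization in this geometry.

Part (i) also excludes a worst-case iteration rate better than $T^{-1/2}$ at fixed momentum. The $\mathcal O(1/T)$ rates stated by Nagashima and Iiduka (2026, Corollary 3.1) have a constant containing $\Delta/\eta$. With their choice $\eta=\mathcal O(1/T)$, the corresponding term does not decay.

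### 3.3 Proof of Theorem 3.1

The first lemma handles symmetric noise.

**Lemma 3.1.** For all $G,Z\in\mathbb R^{m\times n}$,
$$\tfrac12\big(\|Z+G\|_*+\|Z-G\|_*\big)-\|Z\|_*\ge\|G\|_{\rm F}-\sqrt2\|Z\|_{\rm F}.$$

*Proof.* The case $G=0$ is trivial. Add zero columns to make both matrices square. By orthogonal invariance, assume that $G$ is diagonal and nonnegative. Write $D=G/\|G\|_{\rm F}=\operatorname{diag}(d_i)$, so that $0\le d_i\le1$ and $\sum_id_i^2=1$. Choose an orthogonal $U$ with $\langle Z,U\rangle=\|Z\|_*$, and set
$$Y=(I-D)^{1/2}U(I-D)^{1/2}.$$
For unit vectors $x,y$, the Cauchy–Schwarz inequality gives
$$|x^\top(Y\pm D)y|\le\|(I-D)^{1/2}x\|\,\|(I-D)^{1/2}y\|+\|D^{1/2}x\|\,\|D^{1/2}y\|\le1.$$
Thus $\|Y\pm D\|_2\le1$. Testing $Z\pm G$ against $Y\pm D$ yields
$$\tfrac12\big(\|Z+G\|_*+\|Z-G\|_*\big)\ge\langle Z,Y\rangle+\langle G,D\rangle\ge\|Z\|_*-\|Z\|_{\rm F}\|U-Y\|_{\rm F}+\|G\|_{\rm F}.$$
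Finally, $0\le1-\sqrt{(1-d_i)(1-d_j)}\le\max\{d_i,d_j\}$, so
$$\|U-Y\|_{\rm F}^2\le\sum_{i,j}U_{ij}^2(d_i^2+d_j^2)=2.\qquad\square$$

The constant $\sqrt2$ is optimal. For $Z=I_2$ and $G=xe_1e_2^\top$, the two sides are $\sqrt{x^2+4}-2$ and $x-2$, whose difference tends to zero as $x\to\infty$.

The next lemma bounds the effect of asymmetry. It uses Lindeberg's replacement method with resolvent estimates, a standard combination in random matrix theory (see Chatterjee, 2006). Here each summand is replaced by its own negative.

**Lemma 3.2.** Let $Z=\sum_jX_j$ be a finite sum of independent mean-zero random matrices in $\mathbb R^{m\times n}$. Let $q\in[2,3]$ and $v=(\sum_j\mathbb E\|X_j\|_{\rm F}^q)^{1/q}<\infty$. For every fixed $G$,
$$\big|\mathbb E\|G+Z\|_*-\mathbb E\|G-Z\|_*\big|\le2n^{1-1/q}v.\tag{2}$$
Consequently,
$$\mathbb E\|G+Z\|_*-\mathbb E\|Z\|_*\ge\|G\|_{\rm F}-\sqrt2\,\mathbb E\|Z\|_{\rm F}-n^{1-1/q}v.\tag{3}$$

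*Proof.* Assume $v>0$. Let $s_1(X),\dots,s_n(X)$ be the singular values of $X$. The symmetric matrix $\tilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ has eigenvalues $\pm s_k(X)$ and $m-n$ further zeros. For $\lambda>0$ define
$$g_\lambda(X)=\sum_{k=1}^n\log\Big(1+\frac{s_k(X)^2}{\lambda^2}\Big)=\log\det\big(I+\mathrm i\tilde X/\lambda\big).$$

Fix $X,E$, and put $p(u)=g_\lambda(X+uE)$ and $x=\|E\|_{\rm F}/\lambda$. With $Q=(\lambda I+\mathrm i\tilde X+\mathrm iu\tilde E)^{-1}\mathrm i\tilde E$, differentiation gives
$$p'=\operatorname{tr}Q,\qquad p''=-\operatorname{tr}Q^2,\qquad p'''=2\operatorname{tr}Q^3.$$
The inverse has spectral norm at most $1/\lambda$, so $\|Q\|_2\le x$ and $\|Q\|_{\rm F}^2\le2x^2$. Hence $\nabla g_\lambda$ is bounded, $|p''|\le2x^2$ and $|p'''|\le4x^3$. Taylor's theorem at orders one and two gives
$$\big|g_\lambda(X+E)-g_\lambda(X-E)-2\langle\nabla g_\lambda(X),E\rangle\big|\le\min\{2x^2,\tfrac43x^3\}\le2x^q.$$

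Apply this with $E=X_j$ and $X=G-\sum_{i<j}X_i+\sum_{i>j}X_i$. The linear term has mean zero by independence. Summing over $j$ and telescoping, we obtain
$$|\mathbb Eg_\lambda(G+Z)-\mathbb Eg_\lambda(G-Z)|\le2v^q\lambda^{-q}.\tag{4}$$

For $\mu>0$, the identity $\int_0^\infty\log\frac{y^2+a^2}{y^2+\mu^2}\,dy=\pi(a-\mu)$, valid for $a>0$, shows that
$$h(X):=\frac1\pi\int_0^\infty g_{\sqrt{y^2+\mu^2}}(X)\,dy=\sum_{k=1}^n\Big(\sqrt{s_k(X)^2+\mu^2}-\mu\Big).$$
In particular, $0\le\|X\|_*-h(X)\le n\mu$. By Tonelli's theorem and (4), the left side of (2) is at most
$$n\mu+\frac{2v^q}\pi\int_0^\infty\frac{dy}{(y^2+\mu^2)^{q/2}}\le n\mu+v^q\mu^{1-q}.$$
Taking $\mu=vn^{-1/q}$ proves (2). Combining (2) with the expectation of Lemma 3.1 proves (3). $\square$

The samples in the momentum have already influenced $W_t$, so Lemma 3.2 does not apply directly. We restore independence by evaluating recent samples at one earlier iterate, a blocking device familiar from stochastic approximation. This step uses the smoothness of the individual losses.

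**Lemma 3.3.** In the setting of Theorem 3.1, for every $t$,
$$\mathbb E\langle\nabla f(W_t),O_t\rangle\ge\mathbb E\|\nabla f(W_t)\|_{\rm F}-2nL\Lambda_t-\sqrt2\sigma V_{2,t}-n^{1-1/q}\sigma_qV_{q,t}-2\sqrt n\sigma R_t.$$

*Proof.* Put $r=\max\{t-H,0\}$, $d=\sum_{j=r}^{t-1}\eta_j$ and $d'=\sum_{j<r}\beta^{t-j}\eta_j$, so that $\Lambda_t=2d+d'$. Define
$$G=\nabla f(W_r),\qquad Z=\sum_{s=r}^ta_{t,s}\big(\nabla f_{B_s}(W_r)-G\big),\qquad E=\bar C_t-G-Z.$$
Condition on the samples drawn before step $r$. Then $G$ is fixed, and $Z$ is the sum of the independent mean-zero matrices $(a_{t,s}/b_s)(\nabla f_{\xi_{s,j}}(W_r)-G)$. Applying (3) and taking expectations gives
$$\mathbb E\big[\|G+Z\|_*-\|Z\|_*\big]\ge\mathbb E\|G\|_{\rm F}-\sqrt2\sigma V_{2,t}-n^{1-1/q}\sigma_qV_{q,t}.\tag{5}$$

Since the weights sum to one,
$$\begin{aligned}E={}&\sum_{s=r}^ta_{t,s}\big(\nabla f_{B_s}(W_s)-\nabla f_{B_s}(W_r)\big)+\sum_{s<r}a_{t,s}\big(\nabla f(W_s)-G\big)\\&+\sum_{s<r}a_{t,s}\big(\nabla f_{B_s}(W_s)-\nabla f(W_s)\big).\end{aligned}$$
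We bound the expected Frobenius norm of each sum.

- In the first, $\|W_s-W_r\|_{\rm F}\le\sqrt n\,d$ surely and $\mathbb EL_\xi=L$. Its contribution is at most $\sqrt nLd$.
- By (1), the second contributes at most $\sqrt nL\sum_{j<r}\eta_j\sum_{s\le j}a_{t,s}\le\sqrt nLd'$.
- The third is a sum of martingale differences. By orthogonality, it contributes at most $\sigma R_t$.

Therefore
$$\mathbb E\|E\|_*\le nL(d+d')+\sqrt n\sigma R_t.\tag{6}$$

Now $\langle\bar C_t,O_t\rangle=\|\bar C_t\|_*$ and $\|O_t\|_2=1$ imply
$$\langle G,O_t\rangle=\|G+Z+E\|_*-\langle Z+E,O_t\rangle\ge\|G+Z\|_*-\|Z\|_*-2\|E\|_*.$$
Moreover, $\|\nabla f(W_t)-G\|_*\le nLd$. Replacing $G$ by $\nabla f(W_t)$ in both $\langle G,O_t\rangle$ and $\|G\|_{\rm F}$ thus costs at most $2nLd$. Together with (5) and (6), this proves the lemma. $\square$

*Proof of Theorem 3.1.* Since $f$ is $L$-smooth and $\|O_t\|_{\rm F}^2=n$,
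$$\eta_t\langle\nabla f(W_t),O_t\rangle\le f(W_t)-f(W_{t+1})+\tfrac12nL\eta_t^2.$$
Take expectations, apply Lemma 3.3, and sum over $t<T$. The function values telescope to at most $\Delta$. $\square$

## 4 Conclusion

For Frobenius-norm stationarity, the dimension factor in Muon's leading noise term can be removed whenever the noise has a moment of order above two. This lowers the leading sample complexity for empirical risk minimization from $n^2\varepsilon^{-4}$ to $n\varepsilon^{-4}$, and no constant tuning does better.

Some gaps remain. Our upper bound loses up to a factor $\log n$ for large momentum, and our lower bound for arbitrary schedules loses a factor $1-\beta$. We have not determined the best lower-order term under moments above three, nor treated inexact orthogonalization.

## Appendix A Proof of Corollary 3.1

(i) We have
$$\frac\alpha{1-\beta^{t+1}}=\alpha+\frac{\beta^{t+1}}{\sum_{i=0}^t\beta^i}\le\alpha+\frac1{t+1}.$$
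Put $u_t=\frac2b(\alpha+\frac1{t+1})$. By (1),
$$V_{q,t}\le u_t^{1-1/q},\qquad R_t^2\le u_t\beta^{2(H+1)}\le u_t/n.$$
The three noise terms of Theorem 3.1 thus total at most $(2+\sqrt2)\sigma\sqrt{u_t}+\sigma_q(nu_t)^{1-1/q}$. For $\gamma\in[\frac12,\frac23]$ and $T\ge1/\alpha$,
$$\frac1T\sum_{t<T}u_t^\gamma\le\Big(\frac2b\Big)^\gamma\Big(\alpha^\gamma+\frac{T^{-\gamma}}{1-\gamma}\Big)\le2^\gamma\Big(1+\frac1{1-\gamma}\Big)B^{-\gamma}.$$
This gives the constants $15$ and $7$. Also $\eta_t/2+2\Lambda_t\le\eta(\frac12+4H+2\beta/\alpha)\le2\kappa\eta/\alpha$. Substitute these bounds into Theorem 3.1, use $\eta_t\le\eta$ on the right, and divide by $\sum_t\eta_t$.

(ii) Here $B\ge B_\varepsilon$ and $T\ge1/\alpha$, and each of the four terms in (i) is at most $\varepsilon/4$. Moreover, $b\le2\alpha B_\varepsilon$ and $T\le33\kappa nL\Delta/(\alpha\varepsilon^2)$. $\square$

## Appendix B Proof of Theorem 3.2

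### B.1 Reduction to a property of the trajectory

We follow the interpolation strategy of Drori and Shamir (2020), using the convex-envelope formula of Azagra et al. (2018).

**Lemma B.1.** Let $F$ be $L$-smooth with $F(0)=0$. Let $\zeta_1,\dots,\zeta_N$ have mean zero and satisfy $\frac1N\sum_i\|\zeta_i\|_{\rm F}^q\le\sigma^q$. Run Muon from $0$ on the losses $F+\langle\zeta_i,\cdot\rangle$. Suppose that, with probability at least $1/2$,
$$\|\nabla F(W_t)\|_{\rm F}\ge2\varepsilon\quad\text{and}\quad F(W_t)-\frac{\|\nabla F(W_t)\|_{\rm F}^2}{2L}\ge-\Delta\qquad\text{for all }t<T.\tag{7}$$
Then Muon fails on a $q$-admissible problem.

*Proof.* Let $\mathcal X$ be the set of matrices $X$ with $\|X\|_{\rm F}\le\sqrt n\sum_{t<T}\eta_t$ that satisfy the second inequality in (7). It contains $0$. Define
$$Q_X(W)=F(X)+\langle\nabla F(X),W-X\rangle+\tfrac L2\|W-X\|_{\rm F}^2,\qquad h=\inf_{X\in\mathcal X}Q_X+\tfrac L2\|\cdot\|_{\rm F}^2.$$
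The conjugate $h^*$ is a finite-valued supremum of quadratics with Hessian $I/(2L)$, so it is $1/(2L)$-strongly convex. Hence $h^{**}$ is convex and $2L$-smooth. By cocoercivity of $\nabla h^{**}$, the function $f=h^{**}-\frac L2\|\cdot\|_{\rm F}^2$ is $L$-smooth.

For a large enough constant $C$, the three convex functions
$$F+\tfrac L2\|\cdot\|_{\rm F}^2,\qquad -\Delta+\tfrac L2\|\cdot\|_{\rm F}^2,\qquad \tfrac{3L}4\|\cdot\|_{\rm F}^2-C$$
lie below $h$, and therefore below $h^{**}$. The first gives $F\le f\le Q_X$, so $f$ and $F$ have equal values and gradients on $\mathcal X$. The second gives $f\ge-\Delta$. The third shows that each $f_i=f+\langle\zeta_i,\cdot\rangle$ is bounded below.

This problem is $q$-admissible. On the event (7), its iterates coincide with those for $F$. Hence $\mathbb E\|\nabla f(W_t)\|_{\rm F}\ge\varepsilon$ for all $t<T$. $\square$

We will also use the following fact. If $C_t$ is diagonal and $(C_t)_{jj}\ne0$, then $(O_t)_{jj}=\operatorname{sign}(C_t)_{jj}$. Indeed, $\sum_j(C_t)_{jj}(O_t)_{jj}=\sum_j|(C_t)_{jj}|$ and $|(O_t)_{jj}|\le1$.

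### B.2 Proof of part (i)

Let $k=\lfloor n/2\rfloor$ and $\tau_t=\sum_{s<t}\eta_s$. Choose $\gamma>0$ with $k\gamma\tau_T\le\Delta/8$ and $k\gamma^2\le\varepsilon^2$. Define
$$\varphi(0)=0,\qquad\varphi'(x)=L\operatorname{dist}(x,\{\tau_0,\dots,\tau_T\})-\gamma,\qquad F(W)=\sum_{j\le k}\varphi(W_{jj})+\langle A,W\rangle.$$
The matrix $A$ and the noise will be diagonal and supported on positions $j>k$, with $2\varepsilon\le\|A\|_{\rm F}\le6\varepsilon$.

Since $\varphi'(\tau_t)=-\gamma$, induction gives $(W_t)_{jj}=\tau_t$ for $j\le k$. Consequently $4\varepsilon^2\le\|\nabla F(W_t)\|_{\rm F}^2\le37\varepsilon^2$. With $y_s=\langle A,O_s\rangle$,
$$F(W_t)\ge\sum_{s<t}\Big(\frac{kL\eta_s^2}4-\eta_sy_s\Big)-\frac\Delta8.\tag{8}$$

Put $J=\lceil3/\alpha\rceil$, so that $\beta^J\le1/8$. Let $S_t$ be the number of samples drawn at steps $s$ with $t-J<s\le t$. Counting, and then using (1) with the Cauchy–Schwarz inequality, gives
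$$\sum_{t<T}S_t\le\frac{4S}\alpha,\qquad V_{2,t}\ge\frac1{2\sqrt{S_t}}.\tag{9}$$

In each construction below, let $K$ be the least positive integer with $\beta^K\le\min\{\varepsilon/\sigma,1/(6N)\}$. A hat on a weighted sum means that only steps $t-K<s\le t$ are kept. We find a number $B_*$ and variables $\hat y_t$, depending only on the samples from those steps, such that
$$y_t\le\hat y_t,\qquad|\hat y_t|\le6\varepsilon,\qquad\mathbb E\hat y_t\le32\varepsilon\sqrt{S_t/B_*}.\tag{10}$$

*Symmetric noise.* Let $A_{nn}=2\varepsilon$ be the only nonzero entry of $A$, and let $N=\lceil\sigma/\varepsilon\rceil$. The noise acts at position $n$ and is uniform on the midpoints of $N$ equal subintervals of $[-\sigma,\sigma]$. Write $(\bar C_t)_{nn}=2\varepsilon+Z_t$. By (1), $|Z_t-\hat Z_t|\le\varepsilon$, so we may take
$$\hat y_t=2\varepsilon\big(1-2\cdot\mathbf 1\{\hat Z_t<-3\varepsilon\}\big).$$
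By symmetry, $\mathbb E\hat y_t=2\varepsilon\,\mathbb P(|\hat Z_t|\le3\varepsilon)$.

Couple each noise variable to a uniform variable on $[-\sigma,\sigma]$ within distance $\varepsilon$, and let $Z_t'$ be the corresponding full weighted sum. Then $|Z_t'-\hat Z_t|\le2\varepsilon$. Ball's (1986) theorem states that $\sum_jc_jU_j$ has density at most $\sqrt2$ if the $U_j$ are independent and uniform on $[-\frac12,\frac12]$ and $\sum_jc_j^2=1$. Therefore
$$\mathbb P(|\hat Z_t|\le3\varepsilon)\le\mathbb P(|Z_t'|\le5\varepsilon)\le\frac{8\varepsilon}{\sigma V_{2,t}}.$$
By (9), this proves (10) with $B_*=\sigma^2/\varepsilon^2$.

*Skewed noise.* We spread the familiar rare-outlier obstruction for signSGD (see Karimireddy et al., 2019) over $k'=n-k-1\ge n/4$ positions. Assume $\varepsilon\le\sigma/24$, and put
$$e=4\varepsilon/k',\qquad N=k'\big\lfloor(\sigma/(24\varepsilon))^{q/(q-1)}\big\rfloor.$$
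Set $A_{nn}=2\varepsilon$. For $j\in[k']$, set $A_{k+j,k+j}=e$ and $(\zeta_i)_{k+j,k+j}=3e(N\mathbf 1\{i=j\}-1)$. The noise has mean zero, and its $L^q$ norm is at most
$$3eN(k'/N)^{1/q}+3e\sqrt{k'}\le24\varepsilon(N/k')^{1-1/q}\le\sigma.$$
We have $(\bar C_t)_{k+j,k+j}=e(3Y_{t,j}-2)$, where
$$Y_{t,j}=N\sum_{s\le t}\frac{a_{t,s}}{b_s}\sum_{l=1}^{b_s}\mathbf 1\{\xi_{s,l}=j\}.$$
Since $0\le Y_{t,j}-\hat Y_{t,j}\le1/6$, we may take
$$\hat y_t=2\varepsilon+e\sum_{j\le k'}\big(2\cdot\mathbf 1\{\hat Y_{t,j}\ge\tfrac12\}-1\big).$$
Index $j$ is drawn in the last $J$ steps with probability at most $S_t/N$. The older part of $Y_{t,j}$ has mean at most $1/8$. Markov's inequality gives $\mathbb P(\hat Y_{t,j}\ge\frac12)\le S_t/N+\frac14$. Thus $\mathbb E\hat y_t\le8\varepsilon\min\{1,S_t/N\}$, which proves (10) with $B_*=N$.

*Completing the proof.* Use the construction with the larger $B_*$. This value is at least an absolute constant times the bracket in Theorem 3.2(i). Maximizing each summand over $\eta_s$ and using (9) and (10), we get, for every $t\le T$,
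$$\sum_{s<t}\Big(\eta_s\mathbb E\hat y_s-\frac{kL\eta_s^2}8\Big)\le\frac2{kL}\sum_{s<T}(\mathbb E\hat y_s)_+^2\le\frac{2\varepsilon^2}{kL}\min\Big\{36T,\frac{4096S}{\alpha B_*}\Big\}\le\frac\Delta8,$$
provided $c$ is small enough.

Within each residue class modulo $K$, the variables $\hat y_s$ are independent. Put $\lambda=kL/(144\varepsilon^2)$ and
$$D_s=\eta_s(\hat y_s-\mathbb E\hat y_s)-kL\eta_s^2/8.$$
Hoeffding's lemma gives $\mathbb E\exp(\lambda D_s)\le1$. Apply the maximal inequality for nonnegative supermartingales in each class and take a union bound:
$$\mathbb P\Big(\max_{t\le T}\sum_{s<t}D_s>\frac\Delta8\Big)\le K\exp\Big(-\frac{\lambda\Delta}{8K}\Big).$$
Since $K=O(\alpha^{-1}\log(n\sigma/\varepsilon))$, this is at most $1/2$ for small $\varepsilon$, independently of the schedules. Outside this event, (8) gives $F(W_t)\ge-3\Delta/8$ for all $t$. Hence (7) holds once $37\varepsilon^2\le L\Delta$, and Lemma B.1 applies. $\square$

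### B.3 Proof of part (ii)

Part (i) covers $\alpha\ge1/8$, after decreasing $c$. If $\eta\ge8\varepsilon/(kL)$, use the function in (8) with no noise and with $A_{nn}=2\varepsilon$ as the only nonzero entry of $A$. Every summand in (8) is then nonnegative, so (7) holds. We may therefore assume
$$\alpha\le1/8,\qquad\eta\le4\varepsilon/L.$$

**Case 1: $\alpha T\le L\Delta/(1280\varepsilon^2)$.** We use no noise. Put $P=16\varepsilon/(L\eta)\ge4$ and $\rho=5\alpha P$. If $\rho>1/4$, then $2\varepsilon\eta T\le\Delta/2$, and $F(W)=2\varepsilon W_{11}$ satisfies (7).

If $\rho\le1/4$, we use a rotating gradient, an idea also used against momentum by Tao et al. (2026). Define
$$U(x)=\int_0^x(\cos\vartheta(y),\sin\vartheta(y))\,dy,\qquad\vartheta(y)=\frac\pi4+\frac{(y-4P)_+}P,\qquad u(x)=U(x+1)-U(x).$$
Direct integration gives $0<U_j(x)\le5P$ for $x>0$, and $U_j(x)\ge P$ for $x\ge4P$. Each $u_j$ is $1/P$-Lipschitz, and $0.99\le\cos(1/(2P))\le\|u(x)\|\le1$. Let
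$$F(W)=\varphi_1(W_{11})+\varphi_2(W_{22}),\qquad\varphi_j(0)=0,\qquad\varphi_j'(x)=-4\varepsilon\big(u_j(x/\eta)+\rho\big).$$
This function is $L$-smooth.

We claim that $(W_t)_{11}=(W_t)_{22}=t\eta$. If this holds up to time $t$, summation by parts gives
$$-\frac{(M_t)_{jj}}{4\varepsilon}=\alpha U_j(t+1)-\alpha^2\sum_{s=1}^t\beta^{t-s}U_j(s)+\rho(1-\beta^{t+1})\ge\alpha U_j(t+1)>0.$$
With Nesterov momentum, $-(C_t)_{jj}/(4\varepsilon)\ge\alpha(\beta U_j(t+1)+u_j(t))$. This is also positive, because $u_j(t)<0$ requires $t+1>4P$, in which case $\beta U_j(t+1)>1$. The claim follows by induction.

Along this trajectory, $2\varepsilon\le\|\nabla F(W_t)\|_{\rm F}\le6\varepsilon$. Since $\int_0^tu_j\le5P$,
$$F(W_t)\ge-8\varepsilon\eta(5P+\rho T)=-\frac{640\varepsilon^2(1+\alpha T)}L\ge-\frac\Delta2-\frac{640\varepsilon^2}L.$$
Thus (7) holds for small $\varepsilon$.

**Case 2: $\alpha T>L\Delta/(1280\varepsilon^2)$.** For small enough $c$,
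$$\frac1\alpha\le B=\frac S{\alpha T}\le10^{-6}\,\frac{n\sigma^2}{\varepsilon^2}.\tag{11}$$
As in Drori and Shamir's (2020) construction for SGD, each sample will push fresh coordinates up a small step of the objective.

Take $m=nS^2+1$. For $i\in[S^2]$ and $j\in[n]$, choose an entry $x_{ij}$ of $W$ in column $j$. Choose one more entry $z$ in column $n$. All chosen entries lie in distinct rows.

The samples are the pairs $(i,\pm)$. The noise of $(i,\pm)$ equals $\pm\nu$ at $x_{ij}$ for $j<n$, where $\nu=\sigma/\sqrt{2n}$, and equals $\pm\sigma/\sqrt2$ at $x_{in}$. It has mean zero and norm at most $\sigma$. With probability at least $1/2$, no $i$ is drawn twice. We work on this event. Let
$$F(W)=-2\varepsilon z+\sum_i\sum_{j<n}\psi(x_{ij}),$$
where $\psi$ is specified below. Then $\|\nabla F\|_{\rm F}\ge2\varepsilon$ everywhere.

The columns of $C_t$ have disjoint supports, so $O_t$ normalizes each nonzero column. The noise in column $n$ of $\bar C_t$ has norm $\sigma V_{2,t}/\sqrt2$, and $V_{2,t}\ge1/(4\sqrt B)$ by (9). Hence $z$ moves by at most $\eta v$ per step, where
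$$v=\min\{1,\,12\varepsilon\sqrt B/\sigma\}.$$

If $\eta\le96^2\alpha\varepsilon v/(nL)$, take $\psi=0$. The total decrease of $F$ is at most
$$2\varepsilon v\eta T\le288\cdot96^2\,\frac{\varepsilon^4S}{nL\sigma^2}\le\frac\Delta2$$
for small $c$, and (7) follows.

Otherwise, put
$$K=\Big\lceil24\sqrt{\frac{\varepsilon v}{\alpha nL\eta}}\Big\rceil,\qquad\ell=\frac{K\eta}{6\sqrt B},\qquad g=\frac{48\varepsilon v\sqrt B}{bnK}.$$
Then $K+1\le1/(4\alpha)+2\le1/(2\alpha)$, so $\beta^{K+1}\ge1/2$. The definitions and (11) give
$$\frac{2g}\ell\le L,\qquad 4Kg\le\frac\nu{2b},\qquad b(n-1)\frac{g\ell}2\ge2\varepsilon v\eta.\tag{12}$$
Let $\psi$ be even, with $\psi(0)=0$ and $\psi'(x)=\frac{2g}\ell(\min\{x,\ell-x\})_+$ for $x\ge0$. It is nonnegative and $L$-smooth, and equals $g\ell/2$ for $|x|\ge\ell$.

Entries whose index has not been drawn stay at zero. Consider an entry $x_{ij}$, $j<n$, whose index is drawn at step $r$. Since $\psi$ is even, we may orient this coordinate so that its noise is $-\nu$. We show by induction on $t$, simultaneously for all such entries, that
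$$\text{the corresponding entry of }-C_t\text{ lies in }\Big[\frac{w_{t,r}\nu}{2b},\frac{w_{t,r}\nu}b\Big]\qquad(t\ge r).\tag{13}$$

At each earlier step, (13) bounds the column norm by $\nu\sqrt{2\alpha/b}$, because the weights are at most $2\alpha$ and sum to at most one. So $x_{ij}$ is nondecreasing up to time $t$. At each earlier step $s\in[r,r+K-1]$ we have $w_{s,r}\ge\alpha/2$, so $x_{ij}$ increases by at least
$$\eta\,\frac{\alpha\nu/(4b)}{\nu\sqrt{2\alpha/b}}\ge\frac\ell K.$$
Consequently, among times $s\le t$, the derivative $\psi'(x_{ij})\in[0,g]$ can be nonzero only when $r<s<r+K$. For those times, $w_{t,s}\le4w_{t,r}$. Their total contribution to $C_t$ lies in $[0,4Kg\,w_{t,r}]$. The noise contributes $-w_{t,r}\nu/b$, so (12) proves (13).

At time $t$, every entry $x_{ij}$ with $j<n$ drawn by step $t-K$ has therefore reached the region where $\psi=g\ell/2$ and $\psi'=0$. All other entries satisfy $\psi-(\psi')^2/(2L)\ge0$, since $\psi$ is nonnegative and $L$-smooth. The last inequality in (12) yields
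$$F(W_t)-\frac{\|\nabla F(W_t)\|_{\rm F}^2}{2L}\ge2\varepsilon v\eta(t-K)-2\varepsilon v\eta t-\frac{2\varepsilon^2}L=-2\varepsilon v\eta K-\frac{2\varepsilon^2}L.$$
Finally, $\eta\le4\varepsilon/L$, $v\le1$ and (11) imply $\varepsilon v\eta K\le(4\varepsilon^2+48\varepsilon\sigma)/L$. Thus (7) holds for all sufficiently small $\varepsilon$, uniformly in $\eta$, $\beta$ and $b$. Lemma B.1 completes the proof. $\square$
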